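# Sharp Mixing Exponents for the Gibbs Motif Sampler on a Few Long Sequences, With and Without Phase Shifts

Claude

*Autonomous unpublished manuscript*

We study the worst-case mixing time of the collapsed Gibbs sampler for locating binding sites. The data are $n$ sequences of length $L$ over $q$ letters. Each has a uniform background and one site of width $J\sim\alpha\log L$, where $\alpha>1/\log q$, drawn from a weight matrix whose entries are bounded away from zero. Let $n\to\infty$ with $n\le J^\gamma$ for some $\gamma<1/2$. When a Metropolis phase shift is included, the mixing time is $n^{(1+o(1))(q-1)J/2}$ for every such weight matrix. The obstruction is chance similarity in the background, and no sampler built from small block updates and unit shifts has a smaller exponent. When the shift is omitted, and the motif has iid columns with uniform mean and enough information to be located, the mixing time rises to $\exp\{(\kappa+o(1))nJ\}$ for an explicit $\kappa>0$.

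KEY WORDS: Collapsing; Metropolis algorithm; Missing data; Mixing time; Planted model; Sequence alignment; Shift mode.

## 1. INTRODUCTION

The Gibbs motif sampler looks for a pattern shared by several unaligned sequences (Lawrence et al. 1993; Liu 1994). The positions of the pattern are treated as missing data, its letter frequencies are integrated out, and each position is redrawn in turn from its predictive distribution.

Liu (1994, sec. 5) observed that this chain gets stuck in *shift modes*, where all positions are displaced from the truth by the same amount. He added a Metropolis step that moves them together, and in his experiments the combined algorithm reached the global mode from every starting point tried. This raises three questions. How costly are the shift modes? Does the shift step remove that cost from every start? If so, what limits the algorithm afterward?

General comparisons between collapsed and uncollapsed samplers, such as those of Liu (1994) and Mak and Hobert (2026), do not give running times. The closest work is that of Woodard and Rosenthal (2013). They simplified the sampler of Liu, Neuwald, and Lawrence (1995) by confining sites to disjoint blocks, which excludes phase shifts. They proved exponentially slow mixing when the data contain several sufficiently long exact motifs, and polynomial mixing for motifs of width 1. They left the analysis with overlapping windows open. We know of no earlier mixing time analysis that includes the shift step.

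We answer the three questions for the model with one site per sequence and a width proportional to $\log L$. For DNA with a locatable random motif, the shift step lowers the logarithm of the mixing time from $\kappa nJ$ to $\frac32J\log n$. The second value does not depend on the motif. It is the same for periodic motifs, gapped motifs, and data with no motif at all.

The results are asymptotic and concern the worst starting point. The value $\frac32J\log n$ is proved for $n\le J^\gamma$ with $\gamma<1/2$. The value $\kappa nJ$, and its reduction to $o(nJ)$ by shifting, are proved for $\log n\le J^{1/4}$.

Several tools are borrowed. Woodard and Rosenthal also studied the discrete chain through the continuous parameter. Our treatment of the background follows the random energy model (Derrida 1981). The lower bound combines a bottleneck argument, as in Jerrum (1992), with planting (Achlioptas and Coja-Oghlan 2008). The passage from single updates to a systematic sweep uses the argument of Gaitonde and Mossel (2024).

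Section 2 defines the samplers and the data, Section 3 states the theorems, and Section 4 evaluates them for a consensus motif. All proofs are in the Appendix.

## 2. THE BINDING SITE PROBLEM

### 2.1 Two Samplers

Let $M=L-J+1$. An *alignment* $Z=(z_1,\ldots,z_n)\in\{1,\ldots,M\}^n$ selects from sequence $i$ the word $b_i(z_i)$ of length $J$ that starts at $z_i$. Let $n_{ja}(Z)$ count the selected words with letter $a$ in column $j$. With flat Dirichlet priors on the columns, the collapsed posterior is

$$\pi(Z)\propto\prod_{j=1}^J\prod_{a=1}^q n_{ja}(Z)!,$$

as in equation (8) of Liu (1994).

One iteration of the *Gibbs sampler* redraws $z_1,\ldots,z_n$ in order from their conditional distributions under $\pi$. The *Gibbs–Metropolis sampler* follows each such sweep, with probability $1/2$, by a shift step. This step proposes $Z+1$ or $Z-1$ with equal probability, adding the same amount to every coordinate, and accepts by the Metropolis rule. Proposals outside the state space are rejected.

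The *mixing time* is the first iteration at which the total variation distance from $\pi$ is at most $1/4$ for every start. We write $\tau_G$ and $\tau_{GM}$ for the mixing times of the two samplers.

### 2.2 The Data

Let $u$ be the uniform distribution on the alphabet. Let $\Theta^*=(\theta_1^*,\ldots,\theta_J^*)$ have probability vectors as columns, and fix sites $s_i\in[J+1,M-J]$. Given $\Theta^*$, all letters are independent. Letter $s_i+j-1$ of sequence $i$ has distribution $\theta_j^*$ for $1\le j\le J$, and every other letter has distribution $u$.

We fix $q\ge2$ and let $L\to\infty$ under three conditions.

- **(C1)** $J/\log L\to\alpha\in(1/\log q,\infty)$.
- **(C2)** Every entry of $\Theta^*$ is at least a fixed $\eta>0$.
- **(C3)** $n\to\infty$ and $\log n\le J^{1/4}$.

The lower limit in (C1) says that a given word is unlikely to appear by chance. "With high probability" means with probability tending to 1 over the data. We put $\nu=(q-1)/2$, so that $\nu=3/2$ for DNA.

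## 3. MIXING TIMES

**Theorem 1 (Phase-Shift Theorem).** Assume (C1)–(C3). For each $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, with high probability,

$$\log\tau_{GM}\le(\nu+\varepsilon)J\log n+C_\varepsilon n\sqrt J\log(nJ). \tag{1}$$

The right side is $o(nJ)$. If also $n\le J^\gamma$ for a fixed $\gamma<1/2$, then

$$\frac{\log\tau_{GM}}{J\log n}\to\nu\quad\text{in probability}. \tag{2}$$

The lower bound in (2) holds for a wider class of algorithms. Call a Markov chain a *local scheme* if each iteration consists of at most $n+1$ steps that preserve $\pi$, and each step either changes at most $\lceil n/\log^2n\rceil$ positions or shifts all positions by $\pm1$. The class includes random scans and grouping into blocks of that size.

**Theorem 2 (Chance-Alignment Theorem).** Assume (C1)–(C3) and $n\le J^\gamma$ for a fixed $\gamma<1/2$. There is a constant $C$ such that the mixing time $\tau$ of any local scheme satisfies, with high probability,

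$$\log\tau\ge\nu J(\log n-\log\log n)-CJ.$$

Thus, in this range, the Gibbs–Metropolis sampler has the best exponent among local schemes.

To describe the sampler without shifts, let the columns of $\Theta^*$ be iid from a fixed law with mean $u$. For independent columns $\theta,\theta'$, put

$$I_1=E\,D(\theta\|u),\qquad I_2=E\,D\{(\theta+\theta')/2\,\|\,u\},$$

where $D$ is Kullback–Leibler divergence.

**Theorem 3 (Shift-Mode Theorem).** Assume (C1)–(C3), with iid columns of mean $u$.

(a) If $\alpha I_1>1$, then, in probability,

$$\frac{\log\tau_G}{nJ}\to\kappa=I_1-\max(I_2,1/\alpha)>0.$$

Moreover, for each $\varepsilon>0$, with high probability $\pi$ gives mass $1-o(1)$ to alignments in which at least $(1-\varepsilon)n$ of the differences $z_i-s_i$ equal one number $\delta$, with $|\delta|\le\varepsilon J$.

(b) If $\alpha I_1<1$, then the conclusions of Theorem 1 hold for $\tau_G$ as well.

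The upper bound (1) rests on convexity. Each sequence is explained either by background or by its site at some offset. Up to controlled errors, a mixture of these explanations is never better than the best single one. From any state there is therefore a route, losing little likelihood, to pure background or to a single shift mode. The shift step then leads from that mode to the truth.

Chance alignments remain. They are known to limit the detection of weak motifs (Keich and Pevzner 2002), and Theorem 2 shows that they also trap the sampler when the motif is strong. Leaving one costs the factor $n^{\nu J}$, which is the Bayesian penalty for fitting $2\nu J$ parameters to $n$ observations (Clarke and Barron 1990).

## 4. AN EXAMPLE

Consider a DNA motif with a uniformly random consensus word. In each column the consensus base has probability .85 and each other base has probability .05. Then $I_1\approx.799$ and $I_2\approx.476$, and the theorems give Table 1.

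*Table 1. Leading Terms of the Log Mixing Times When $n\to\infty$ and $n\le J^\gamma$, $\gamma<1/2$ (Constants Rounded)*

| Range of $\alpha$ | Gibbs | Gibbs–Metropolis |
|---|---|---|
| .721 to 1.252 | $1.5J\log n$ | $1.5J\log n$ |
| 1.252 to 2.102 | $(.799-1/\alpha)nJ$ | $1.5J\log n$ |
| Above 2.102 | $.323nJ$ | $1.5J\log n$ |

In the second row, the cheapest way for the Gibbs sampler to change phase is to lose the motif and find it again. In the third, it is cheaper to pass through alignments split evenly between two offsets.

## APPENDIX: MATHEMATICAL PROOFS

The positive constants $c$ and $C$ depend only on the fixed parameters of the model, and $C_\varepsilon$ also depends on $\varepsilon$. Inequalities are asserted for large $L$. Put

$$\ell=\log M,\qquad \Delta=J+n\sqrt J\log(nJ).$$

By (C3), $\Delta=o(nJ)$.

### A.1 Scores and Weights

A *matrix* has $J$ probability vectors as columns. Let $U$ be the matrix with all columns $u$, let $\Omega$ be the set of matrices with entries at least $1/(qn)$, and let $d\Theta$ be the uniform prior. Define

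$$\langle P,\Theta\rangle=\sum_{j,a}p_{ja}\log(q\theta_{ja}),\qquad I(P)=\langle P,P\rangle,\qquad D(P\|\Theta)=I(P)-\langle P,\Theta\rangle,$$

$$\lambda_\Theta(b)=\sum_j\log(q\theta_{jb_j}),\qquad R(\Theta)=\tfrac12\sum_{j,a}\log(q\theta_{ja})\le0.$$

For $k\ge1$ words with empirical matrix $\hat P$, let $W=\int e^{k\langle\hat P,\Theta\rangle}d\Theta$. The *weight* $w(Z)$ is $M^{-n}$ times this integral for the words of $Z$. Thus $\pi\propto w$.

**Lemma 1.**

(a) $\log W=\max_\Theta\{k\langle\hat P,\Theta\rangle+R(\Theta)\}-\nu J\log k+O(J)$, with error $O(1)$ in each column.

(b) $e^{k\langle\hat P,\Theta\rangle}\le(k+1)^{(q-1)J}W$ for every $\Theta$.

(c) When $k=n$, restricting the integral to $\Omega$ reduces it by a factor of at most $e^{CJ}$.

*Proof:* A column with counts $n_a$ contributes $q^k(q-1)!\prod_an_a!/(k+q-1)!$. Put $x_a=n_a+1/2$ and $X=\sum_ax_a$. By Stirling's formula the contribution is within constant factors of $k^{-\nu}\prod_a(qx_a/X)^{x_a}$, which gives (a).

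The contribution is also $q^k$ divided by the product of the multinomial coefficient and $\binom{k+q-1}{q-1}$. A multinomial probability is at most 1, so (b) follows.

For (c), map $\Theta$ to $(1-1/n)\Theta+U/n$. The integrand loses a factor of at most $4^J$, and the Jacobian is $(1-1/n)^{(q-1)J}$. ∎

Let $y_{i\delta}=b_i(s_i+\delta)$. Its letter distributions form the matrix $\Theta^*_\delta=(\theta^*_{j+\delta})_{j=1}^J$, where $\theta_j^*=u$ outside $1\le j\le J$. In particular, $\Theta_J^*=U$. Write $Z^\delta=(s_i+\delta)_{i=1}^n$. Define

$$F(\Theta)=\sum_i\log\sum_{z}e^{\lambda_\Theta(b_i(z))-\ell},$$

$$B_i(\Theta)=\sum_{|z-s_i|\ge J}e^{\lambda_\Theta(b_i(z))-\ell},\qquad a_i(\Theta)=\max_{|\delta|<J}\lambda_\Theta(y_{i\delta})-\ell.$$

Here $F$ is the log likelihood ratio, and $B_i$ is the contribution of the background windows. Clearly,

$$0\le F-\sum_i\max(\log B_i,a_i)\le n\log(2J). \tag{A.1}$$

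We compare $\log B_i$ with

$$\varphi(\Theta)=-\min\{D(P\|\Theta):I(P)\le\ell\}.$$

This function is nonpositive and vanishes when $I(\Theta)\le\ell$. It is concave, because $D$ is jointly convex and the constraint set is convex.

For a positive matrix $\Theta$, let $\Theta^{(s)}$ have columns proportional to $(\theta_{ja}^s)_a$. Then

$$\lambda_{\Theta^{(s)}}=s\lambda_\Theta-A(s),\qquad A(s)=\sum_j\log\Big\{q^{-1}\sum_a(q\theta_{ja})^s\Big\}.$$

The function $A$ is convex, $A(0)=A(1)=0$, and $I(\Theta^{(s)})=\int_0^s rA''(r)\,dr$. Lowering $s$ from 1 does not decrease the smallest entry of any column. Nor does it decrease $R(\Theta^{(s)})=(q/2)\{sA'(0)-A(s)\}$.

Let $t=t(\Theta)$ be the largest $s\le1$ with $I(\Theta^{(s)})\le\ell$, and put $\tilde\Theta=\Theta^{(t)}$. The identity

$$tD(P\|\Theta)=D(P\|\tilde\Theta)-(1-t)I(P)-A(t)$$

shows that $\tilde\Theta$ attains the minimum defining $\varphi$. Consequently,

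$$t\varphi(\Theta)=(1-t)\ell+A(t),\qquad \lambda_\Theta-\ell=\varphi(\Theta)+(\lambda_{\tilde\Theta}-\ell)/t. \tag{A.2}$$

An *assignment* $\sigma$ chooses $k$ of the sequences and an offset $|\delta_i|<J$ for each. Let $\hat P$ be the empirical matrix of the chosen words $y_{i\delta_i}$, and let $\bar P$ be the average of their matrices $\Theta^*_{\delta_i}$. Define the concave functions

$$\Phi_\sigma(\Theta)=k\{\langle\hat P,\Theta\rangle-\ell\}+(n-k)\varphi(\Theta),$$

$$V_\sigma(\Theta)=k\{\langle\bar P,\Theta\rangle-\ell\}+(n-k)\varphi(\Theta).$$

Write $H_\delta$ for $\Phi_\sigma$ when all $n$ sequences have offset $\delta$. Also put

$$\Phi=\max_\sigma\Phi_\sigma=\sum_i\max(\varphi,a_i),\qquad N=\sum_i(\log B_i)^+.$$

Each $V_\sigma$ has a maximizer $\Theta_\sigma$ with entries at least $\eta$. For $k=0$, take $U$. For $k\ge1$, a positive maximizer exists because $V_\sigma\to-\infty$ at the boundary. Holding the minimizer in $\varphi$ fixed and optimizing over $\Theta$ gives $n\Theta_\sigma=k\bar P+(n-k)\tilde\Theta_\sigma$. At the smallest entry of a column we have $\tilde\theta\ge\theta$, and hence $\theta\ge\bar p\ge\eta$. Given $\Theta^*$, the matrices $\Theta_\sigma$ are nonrandom.

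**Lemma 2.** With high probability, uniformly over $\Theta^*$ satisfying (C2), all of the following hold.

(a) $\log B_i(\Theta)\ge\varphi(\Theta)-C\Delta/n$ for all $i$ and $\Theta\in\Omega$. Hence $F\ge\Phi-C\Delta$ on $\Omega$.

(b) For every $\Theta$ and every set $T$ of $k$ sequences,
$$\sum_{i\in T}\log B_i(\Theta)\le CJ\log(k+1)+2k\log n.$$
In particular, $N\le C(J\log n+\Delta)$.

(c) $\int_\Omega\{e^{N(\Theta)}+e^{N(\tilde\Theta)}\}e^{-R(\Theta)}d\Theta\le e^{C\Delta}$.

(d) For every assignment, $k\|\hat P-\bar P\|^2\le C\{J+k\log(nJ)\}$ in the Euclidean norm. Hence $kD(\hat P\|\bar P)\le C\Delta$.

(e) $|\Phi_\sigma(\Theta)-V_\sigma(\Theta)|\le\Delta$ for every $\sigma$, whenever $\Theta$ is some $\Theta_{\sigma'}$ or lies on a segment from $\Theta^*_\delta$ to $\Theta^*$ with $|\delta|\le J$.

*Proof:* (a) Fix $\Theta$ and put $P=(1-\omega)\tilde\Theta+\omega U$, where $\omega$ is a large constant divided by $\sqrt J$. Convexity gives

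$$I(P)\le(1-\omega)\ell,\qquad D(P\|\Theta)\le-\varphi(\Theta)+\omega J\log n.$$

For a word drawn from $P$, the variances of $\lambda_P$ and $\lambda_\Theta$ are at most $CJ$ and $CJ\log^2n$. By Chebyshev's inequality, with probability at least $1/2$ the word satisfies

$$\lambda_P\le\ell-\sqrt J,\qquad \lambda_\Theta-\lambda_P\ge\varphi(\Theta)-C\sqrt J\log n.$$

Let $\xi$ equal $e^{\lambda_P}$ on these words and zero elsewhere. For a uniform word, $E\xi\ge1/2$ and $0\le\xi\le Me^{-\sqrt J}$. Sum $\xi$ over $\lfloor M/(2J)\rfloor$ disjoint background windows. By Chernoff's bound the sum is at least $M/(10J)$, except with probability $\exp(-ce^{\sqrt J}/J)$. This proves the inequality at $\Theta$.

Now take a union bound over $i$ and a net of $(CnJ)^{qJ}$ matrices that approximates $\Omega$ entrywise within factors $e^{\pm1/J}$. Such an approximation changes each of $\log B_i$ and $\varphi$ by at most 1.

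(b) The $B_i(\Theta)$ are independent with means at most 1. Markov's inequality and a union bound give $\int\prod_{i\in T}B_i\,d\Theta\le Jn^{2k}$ for all $T$. Apply Lemma 1(b) to each term of the expanded product.

(c) At any fixed matrix, $Ee^N\le\prod_iE(1+B_i)\le2^n$. Also $\int e^{-R}d\Theta\le C^J$. Apply Markov's inequality.

(d) For a fixed assignment, the variables $k\|\hat p_j-\bar p_j\|^2$ are independent. Hoeffding's inequality gives $E\exp(ck\|\hat p_j-\bar p_j\|^2)\le2$. Take a union bound over the at most $(2nJ)^k$ assignments of size $k$. Finally, $D(\hat P\|\bar P)\le\|\hat P-\bar P\|^2/\eta$.

(e) The difference is a sum of at most $nJ$ bounded, independent, centered terms. It exceeds $\Delta/2$ in absolute value with probability at most $2\exp\{-cn\log^2(nJ)\}$. Take a union bound over pairs of the $(2J)^n$ assignments and over a grid of $nJ$ points on each segment. Between grid points the difference changes by $O(1)$. ∎

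### A.2 Routes to the True Motif

A *route* from $\Theta\in\Omega$ to $\Theta^*$ is made of the following pieces:

- an optional initial arc $\Theta^{(s)}$, with $s$ decreasing from 1 to $t$;
- at most three line segments, each ending at a matrix with entries at least $\eta$;
- an optional final *jump* from some $\Theta^*_\delta$, $|\delta|<J$, to $\Theta^*$.

Its *height* is the minimum of $F$ along the arc and segments and, if there is a jump, of $H_{\delta'}(\Theta^*_{\delta'})$ for all $\delta'$ from 0 to $\delta$. A route stays in $\Omega$. Because $R$ is concave, $R\ge R(\Theta)-CJ$ all along it.

**Lemma 3.** On the event of Lemma 2, every $\Theta\in\Omega$ has a route of height at least $\Phi(\Theta)-C\Delta$.

*Proof:* We first show that every $P$ on a segment from $\Theta_\delta^*$ to $\Theta^*$, with $|\delta|\le J$, satisfies

$$F(P)\ge n\{I(P)-\ell\}^+-C\Delta. \tag{A.3}$$

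If $I(P)\le\ell$, then $\varphi(P)=0$ and Lemma 2(a) applies. Otherwise, $I(P)$ is a convex combination of $\langle\Theta^*_\delta,P\rangle$ and $\langle\Theta^*,P\rangle$, so one of them is at least $I(P)$. That one is not $\langle U,P\rangle$, which is nonpositive. Apply Lemma 2(e) to $H_\delta$ or $H_0$.

Now choose $\sigma$ with $\Phi_\sigma(\Theta)=\Phi(\Theta)$, and let $r_{ja}$ be the entrywise ratio of $\Theta$ to $\Theta_\sigma$. Optimality of $\Theta_\sigma$ in the direction of $\Theta$, together with concavity of $\varphi$, gives

$$k\sum_{j,a}\bar p_{ja}(r_{ja}-1)+(n-k)\{\varphi(\Theta)-\varphi(\Theta_\sigma)\}\le0.$$

Therefore

$$\Phi_\sigma(\Theta)-\Phi_\sigma(\Theta_\sigma)\le k\sum_{j,a}\{\hat p_{ja}\log r_{ja}-\bar p_{ja}(r_{ja}-1)\}\le kD(\hat P\|\bar P)\le C\Delta,$$

where the middle step maximizes over each $r_{ja}$. By concavity of $\Phi_\sigma$, we have $F\ge\Phi(\Theta)-C\Delta$ on the segment from $\Theta$ to $\Theta_\sigma$.

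Put $v=V_\sigma(\Theta_\sigma)$, so that $v\ge\Phi(\Theta)-C\Delta$. The number $v$ is a sum of $n$ terms, each equal to $\varphi(\Theta_\sigma)$ or to some $\langle\Theta^*_\delta,\Theta_\sigma\rangle-\ell$. One of these terms is at least $v/n$.

If that term is $\varphi(\Theta_\sigma)$, then $v\le0$ and $n\varphi\ge v$ on the segment from $\Theta_\sigma$ to $U$. Follow this segment and then the segment from $U$ to $\Theta^*$, using Lemma 2(a) and (A.3).

If it is $\langle\Theta^*_\delta,\Theta_\sigma\rangle-\ell$, then

$$v\le n\{I(\Theta_\delta^*)-\ell\}. \tag{A.4}$$

Hence $H_\delta\ge v-\Delta$ at both $\Theta_\sigma$ and $\Theta_\delta^*$, and so on the segment between them. Follow this segment and jump. For $\delta'$ between 0 and $\delta$, the matrix $\Theta^*_{\delta'}$ contains every motif column that $\Theta^*_\delta$ contains. Thus $I(\Theta^*_{\delta'})\ge I(\Theta^*_\delta)$, and $H_{\delta'}(\Theta^*_{\delta'})\ge v-\Delta$. ∎

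The next lemma compares the height of a route with the actual likelihood at its start. The coefficient 1 on $N$ is what yields the sharp constant in Theorem 1.

**Lemma 4.** Fix $0<\varepsilon<1/2$. On the event of Lemma 2, every $\Theta\in\Omega$ has a route whose height $h$ satisfies

$$F(\Theta)-h\le\max\{N(\Theta),N(\tilde\Theta)\}+C\varepsilon J\log n+C_\varepsilon(\Delta+J\log\log n).$$

*Proof:* Let $K_0$ be a large constant, chosen below.

*Case 1: $F(\Theta)\le0$, or fewer than $K_0$ of the $a_i(\Theta)$ are positive.* The convex function $(1-s)\ell+A(s)$ is nonpositive at $t$ and at 1, by (A.2), and therefore on $[t,1]$. Since $\sum x^s\ge(\sum x)^s$ for $s\le1$, we get $F(\Theta^{(s)})\ge sF(\Theta)$ on this interval.

Follow the arc to $\tilde\Theta$, where $\Phi\ge0$, and apply Lemma 3. Then $F(\Theta)-h\le F(\Theta)^++C\Delta$. By (A.1), this is at most $N(\Theta)+K_0J\log q+C\Delta$.

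In the remaining cases we apply Lemma 3 at $\Theta$, so it suffices to bound $F(\Theta)-\Phi(\Theta)$. By (A.2), $\log B_i(\Theta)\le\varphi(\Theta)+t^{-1}\log B_i(\tilde\Theta)$. With (A.1), this gives

$$F(\Theta)-\Phi(\Theta)\le n\log(2J)+\sum_i\Big[t^{-1}\log B_i(\tilde\Theta)-\{a_i(\Theta)-\varphi(\Theta)\}^+\Big]^+. \tag{A.5}$$

*Case 2: $t\ge1-\varepsilon$.* The sum in (A.5) is at most $(1+2\varepsilon)N(\tilde\Theta)$, and Lemma 2(b) gives the result.

*Case 3: $t<1-\varepsilon$, $F(\Theta)>0$, and at least $K_0$ of the $a_i$ are positive.* We show that nearly every sequence prefers its site to the background by a wide margin.

Choose $K_0$ words that attain positive values of $a_i$. Their empirical matrix satisfies $\sum\hat p_{ja}\log(1/\theta_{ja})\le J\log q$. By Lemma 2(d), all but $CJ/K_0$ of its columns have entries at least $\eta/2$. We can therefore choose constants $K_0$ and $\beta$ such that all but $\ell/(2\log q)$ columns of $\Theta$ have entries at least $e^{-\beta}$. Call these columns regular.

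For a regular column, let $v_j\le\beta^2$ be the variance of $\log\theta_{ja}$ under $u$. Its contribution to $A''(s)$ lies between $cv_j$ and $Cv_j$ for $0\le s\le1$. Thus

$$\ell=I(\tilde\Theta)\le\ell/2+Ct^2\sum_{j\text{ regular}}v_j.$$

It follows that $t\ge c$ and that $A''\ge cJ$ on $[0,1]$. Hence

$$-\varphi(\Theta)=D(\tilde\Theta\|\Theta)=A(1)-A(t)-(1-t)A'(t)\ge g,\qquad g=c\varepsilon^2J.$$

Let $K_1=\lceil C_\varepsilon\log^2n\rceil$, with $C_\varepsilon$ large. By Lemma 2(d) and (C3), every assignment of size $k\ge K_1$ satisfies

$$|\langle\hat P-\bar P,\Theta\rangle|\le C\log n\,\{J/\sqrt k+\sqrt{J\log(nJ)}\}\le g/5. \tag{A.6}$$

Because $F(\Theta)>0$, (A.5) and Lemma 2(b) give $\Phi(\Theta)\ge-o(nJ)$. Each term $\max(\varphi,a_i)$ is at most $J\log q$, and is at most $-g/5$ unless $a_i>-g/5$. So $a_i>-g/5$ for a fraction of the sequences that is bounded away from zero, and in particular for at least $K_1$ of them.

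By (A.6), some offset $\delta$ then has $\langle\Theta_\delta^*,\Theta\rangle-\ell>-2g/5$. A second use of (A.6) shows that fewer than $K_1$ sequences have $\lambda_\Theta(y_{i\delta})-\ell\le-4g/5$. All the others have $a_i-\varphi\ge g/5$.

If the sum in (A.5) has $k$ positive terms, Lemma 2(b) now bounds it by

$$CJ\log(k+1)+Ck\log n-(k-K_1)^+g/5.$$

Since $\log n\le J^{1/4}$, the maximum over $k$ is at most $C_\varepsilon J\log\log n$. ∎

### A.3 Proof of the Phase-Shift Theorem

Let $\mathbf P_i$ be conditional expectation under $\pi$ given all positions except $z_i$. For a function $f$ of the alignment, put

$$\mathcal E(f)=\sum_{i,Z}w(Z)\{f(Z)-\mathbf P_if(Z)\}^2+\sum_Z\min\{w(Z),w(Z+1)\}\{f(Z+1)-f(Z)\}^2,$$

omitting terms outside the state space. Let $\mu_\Theta$ be the posterior of $Z$ given $\Theta$. It is a product measure, and $w=\int e^{F(\Theta)}\mu_\Theta\,d\Theta$. Lemma 1(a) gives the pointwise bound

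$$w(Z)\ge n^{-\nu J}e^{F(\Theta)+R(\Theta)-CJ}\mu_\Theta(Z). \tag{A.7}$$

The inequality of Efron and Stein (1981) states that, under a product measure, $\operatorname{var}f\le\sum_iE(f-f_i)^2$ whenever $f_i$ does not depend on coordinate $i$. Taking $f_i=\mathbf P_if$ and using (A.7), we obtain

$$\operatorname{var}_{\mu_\Theta}f\le n^{\nu J}e^{-F(\Theta)-R(\Theta)+CJ}\mathcal E(f). \tag{A.8}$$

Fix $\Theta\in\Omega$ and its route from Lemma 4. Set $\Gamma=n^{\nu J}e^{-h-R(\Theta)+CJ}\mathcal E(f)$. By (A.8), $\operatorname{var}_{\mu_P}f\le\Gamma$ at every point $P$ of the arc and segments.

Along each of these pieces, the derivative of $E_{\mu_P}f$ is the covariance of $f$ with the derivative of $\sum_i\lambda_P(b_i(z_i))$. The latter is at most $Cn^2J$ in absolute value on $\Omega$. So the mean of $f$ changes by at most $Cn^2J\sqrt\Gamma$ along the piece.

For the jump, note that $e^{F(P)}\mu_P(Z^\delta)=e^{H_\delta(P)}\ge e^h$ at $P=\Theta^*_\delta$. Thus (A.8) gives $|f(Z^\delta)-E_{\mu_P}f|\le\sqrt\Gamma$, and the same holds at $\delta=0$. By (A.7) and the second sum in $\mathcal E$, each unit shift between $Z^\delta$ and $Z^0$ changes $f$ by at most $\sqrt\Gamma$.

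Let $\bar f$ be the mean of $f$ under $\mu_{\Theta^*}$. We have shown that $E_{\mu_\Theta}(f-\bar f)^2\le(nJ)^C\Gamma$. Multiply by $e^{F(\Theta)}$ and integrate over $\Omega$. Lemmas 1(c), 4, and 2(c) give

$$\sum_Zw(Z)\{f(Z)-\bar f\}^2\le C_*\mathcal E(f), \tag{A.9}$$

where

$$\log C_*=(\nu+C\varepsilon)J\log n+C_\varepsilon(\Delta+J\log\log n).$$

The forward operator of one iteration is a product of self-adjoint operators $\mathbf K_1,\ldots,\mathbf K_{n+1}$ on $L^2(\pi)$. Each has spectrum in $[0,1]$. For the shift operator this holds because the step is skipped with probability $1/2$.

For $f_0=f$ of mean zero, put $f_r=\mathbf K_rf_{r-1}$ and $\zeta^2=\|f\|^2-\|f_{n+1}\|^2$. Since $(1-x)^2\le1-x\le1-x^2$ on $[0,1]$,

$$\sum_r\|f_r-f_{r-1}\|^2\le\sum_r\|(1-\mathbf K_r)^{1/2}f_{r-1}\|^2\le\zeta^2.$$

Hence $\|(1-\mathbf K_r)^{1/2}f\|\le(1+\sqrt{n+1})\zeta$ for each $r$, and $\mathcal E(f)\le Cn^2\zeta^2\sum_Zw(Z)$. By (A.9), the squared norm of the forward operator on mean-zero functions is at most $1-1/(Cn^2C_*)$.

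Finally, $\log(1/\min\pi)\le CnJ$, so $\tau_{GM}\le Cn^3JC_*$. Renaming $\varepsilon$ gives (1). When $n\le J^\gamma$, the last term in (1) is $o(J)$, and (2) follows from Theorem 2. ∎

### A.4 Proof of the Chance-Alignment Theorem

If every step preserves $\pi$, the law of a chain started at $Z^\circ$ is always bounded by $\pi/\pi(Z^\circ)$. Thus, after any fixed number of steps,

$$\Pr(Z\in\mathcal B)\le w(\mathcal B)/w(Z^\circ)\quad\text{for every set }\mathcal B. \tag{A.10}$$

We plant a false motif that barely changes the law of the data, and then show that it traps the chain.

*Step 1: The planted law.* In each sequence fix $M'=\lfloor M/(4J)\rfloor$ disjoint *candidate* windows. Choose their starting positions in $[10J,M/2-10J]$ and at least $10J$ from $s_i$. For a constant $C_0$ chosen below, put

$$x=(\nu\log n-C_0)J/n,\qquad I'=(\ell+x)/J.$$

Then $I'\to1/\alpha\in(0,\log q)$. Take two fixed laws on probability vectors, each symmetric in the letters, with bounded density and entries bounded away from zero. Choose them so that $E\,D(\theta\|u)$ is below $1/\alpha$ for one and above it for the other. Let $\rho$ be the mixture for which $E\,D(\theta\|u)=I'$.

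Define the law $\mathbb Q$ as follows. Draw the data as in Section 2.2, and draw $\Theta'$ with iid columns from $\rho$. Choose a candidate position $z_i^\circ$ uniformly and independently in each sequence. Overwrite these windows with independent words from $\Theta'$.

For a candidate alignment $Z$ and a set $T$ of $k$ sequences, define

$$\Lambda_T(Z)=\int\exp\Big\{\sum_{i\in T}\lambda_\Theta(b_i(z_i))\Big\}\,\rho^{\otimes J}(d\Theta).$$

For $|h|\le J$, let $W_{T,h}$ be the integral $W$ for the words $b_i(z_i^\circ+h)$, $i\in T$. With high $\mathbb Q$-probability, for all nonempty $T$ and all $h$,

$$\log\Lambda_T(Z^\circ)\text{ and }\log W_{T,h}\text{ are within }kJ/n\text{ of their means}. \tag{A.11}$$

Indeed, changing one letter changes either quantity by at most $C\log n$. Given $\Theta'$, the bounded differences inequality bounds the probability of a deviation $kJ/(2n)$ by $2\exp\{-ckJ/(n\log n)^2\}$. This allows a union bound over $h$ and the at most $n^k$ sets of each size $k$. The conditional mean depends on $T$ only through $k$, and is a sum of $J$ independent terms of size $O(k)$. It deviates by $kJ/(2n)$ with probability at most $2e^{-cJ/n^2}$, which allows a union bound over $k$ and $h$.

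*Step 2: The planting is undetectable.* Write the mean of $\log\Lambda_T(Z^\circ)$ as $Jd_k$. Here $d_k$ is $k\log q$ minus the entropy of $k$ letters in one planted column. Those letters are exchangeable, so $d_k/k$ is nondecreasing.

Also, $nI'-d_n$ is the mutual information between a column of $\Theta'$ and its $n$ letters. The column has differential entropy at least $-C$. The letters estimate its $q-1$ coordinates with mean squared error $O(1/n)$, so its conditional entropy is at most $C-\nu\log n$. Thus $d_n\le nI'-\nu\log n+C_1$, where $C_1$ does not depend on the mixing proportion in $\rho$.

Take $C_0=C_1+2$. Then $Jd_k\le k(\ell-2J/n)$. Call $Z$ *good* if

$$\Lambda_T(Z)\le(Me^{-J/n})^{|T|}\quad\text{for every nonempty }T.$$

By (A.11), $Z^\circ$ is good with high $\mathbb Q$-probability.

Let $\mathbb P$ be the original law of the data. The density of the planted data with respect to $\mathbb P$ is the average of $\Lambda_{\{1,\ldots,n\}}(Z)$ over candidate alignments. Let $Y$ be the same average with the terms that are not good replaced by zero. Then $E_{\mathbb P}Y\to1$.

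Two random candidate alignments agree exactly on $T$ with probability at most $(M')^{-|T|}$. Given the shared words, their two terms are independent, and each has conditional mean at most $\Lambda_T\mathbf 1\{\Lambda_T\le(Me^{-J/n})^{|T|}\}$. Since $E_{\mathbb P}\Lambda_T=1$,

$$E_{\mathbb P}Y^2\le(1+5Je^{-J/n})^n\to1.$$

So $Y\to1$ in $L^2(\mathbb P)$, and the two laws of the data have total variation distance $o(1)$. We now work under $\mathbb Q$, given $Z^\circ$.

*Step 3: Weights near the trap.* The total score of $Z^\circ$ under $\Theta'$ is a sum of $J$ iid terms of size $O(n)$ and mean $nI'$. Hoeffding's inequality and Lemma 1(a) give, with high probability,

$$\log w(Z^\circ)\ge nx-\nu J\log n-CJ\ge-CJ. \tag{A.12}$$

For an alignment $Z$ and a phase $|h|\le J$, let $T=\{i:z_i-h=z_i^\circ\}$. Let $S$ consist of the other $i$ for which $z_i-h$ is within $2J$ of $z_i^\circ$ or of $s_i$. Put $k=|T|$ and $r=|S|$. A *class* is specified by $h$, $T$, $S$, and the positions on $S$. There are at most $(CJ)^{n+1}=e^{o(J)}$ classes.

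Put $k_0=\lceil n/\log n\rceil$ and $m=\lceil n/\log^2n\rceil$. Call a class *admissible* if $k\ge k_0$ and $r\le2m$.

Outside $T\cup S$, the selected words are uniform, mutually independent, and independent of the words on $T\cup S$. Given the latter, the expected weight of a class is therefore at most $M^{-k-r}W_{T\cup S}$, where $W_{T\cup S}$ is their integral $W$. By Markov's inequality, with high probability every class has weight at most $e^J$ times this bound.

Let $c_j(a)$ be the letter counts of the words on $T$. In an admissible class, adding the words $y$ on $S$ one at a time multiplies $W$ by at most

$$\Pi(y)=\prod_{j=1}^J\frac{q\{c_j(y_j)+2m\}}{k}$$

for each word. We claim that $E\,\Pi(y)=(1+2qm/k)^J$.

Line up the sequences at the positions $z_i^\circ$. The nearby columns of this array are independent, and each letter in them is marginally uniform. If $y$ lies near $s_i$, it is independent of these columns and the claim is immediate. Otherwise $y$ starts at $z_i^\circ+h'$ with $h'\ne h$, and factor $j$ involves columns $j+h$ and $j+h'$. Integrate out column $j+h$ in increasing order of $j$ if $h'>h$, and in decreasing order if $h'<h$. At its turn, that column occurs in only one remaining factor, whose mean is $1+2qm/k$. This proves the claim.

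Since $m/k_0\to0$, Markov's inequality gives $\Pi(y)\le M^{1/2}$ for all words on $S$ in all admissible classes, with high probability.

In $\log W_{T,h}$, each of the $|h|$ background columns has nonpositive mean, by Jensen's inequality. For the empirical distribution $\hat p$ of $k$ draws from $\theta$, we have $E\,D(\hat p\|\theta)\le(q-1)/k$. By Lemma 1(a), each planted column therefore has mean at most

$$e_k=kI'-\nu\log k+C.$$

Note that $e_k\ge ck$ for $k\ge k_0$. Combining these bounds with (A.11), every admissible class satisfies

$$\log w(\text{class})\le\psi(k)-|h|e_k-r\ell/2+CJ,\qquad \psi(k)=kx-\nu J\log k. \tag{A.13}$$

The function $\psi$ is convex. Checking endpoints gives

$$\psi(k)\le CJ-\begin{cases}\nu J\log k_0,&k_0\le k\le2k_0,\\(\nu/2)J\log n,&k_0\le k\le n/2,\\0,&k_0\le k\le n.\end{cases}$$

*Step 4: Escape.* Call an admissible class a *barrier* if $k\le2k_0$, or $r\ge m$, or $|h|=J$. Both $m\ell$ and $Jk_0$ are much larger than $J\log n$. So by (A.13), the barriers have total weight at most $\exp(-\nu J\log k_0+CJ)$.

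Start the chain at $Z^\circ$, and let $h$ record its accumulated shifts. A shift leaves $k$ and $r$ unchanged, and any other step changes each by at most $m$. The chain therefore cannot leave the admissible classes without visiting a barrier.

Let $\tau_0=\lfloor\exp(\nu J\log k_0-C_2J)\rfloor$, with $C_2$ a large constant. By (A.10) and (A.12), the chain visits a barrier within $\tau_0$ iterations with probability $o(1)$. By (A.10) and (A.13), it also has probability $o(1)$ of lying in an admissible class with $k\le n/2$ at iteration $\tau_0$. Thus, with probability at least .9, more than half of its positions are then in the first halves of their sequences.

The existence of a start with this property is an event about the data alone. By Step 2 it has high probability under $\mathbb P$. The same argument supplies a start for the second halves. At iteration $\tau_0$ the two chains are at total variation distance at least .8, so $\tau>\tau_0$. ∎

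### A.5 Proof of the Shift-Mode Theorem

With high probability the following hold, uniformly over offsets of size less than $J$ and $s\in[0,1]$:

$$\begin{aligned}I(\Theta^*_\delta)&=(J-|\delta|)I_1+o(J),\\ I\{(1-s)\Theta^*_\delta+s\Theta^*\}&\ge(J-|\delta|)I_2-o(J)&&(\delta\ne0),\\ I\{(\Theta^*_\delta+\Theta^*_{\delta'})/2\}&\le JI_2+o(J)&&(\delta\ne\delta').\end{aligned} \tag{A.14}$$

In expectation, the second line holds because $E\,D\{(1-s)\theta+s\theta'\|u\}$ is convex and symmetric about $s=1/2$. The third holds because replacing a column by its mean $u$ cannot increase the expected divergence. The bounded differences inequality, with a union bound over offsets and a grid in $s$, gives (A.14).

*Upper bounds.* Replace the jump in Lemma 3 by the segment from $\Theta_\delta^*$ to $\Theta^*$. The argument of Section A.3 then makes no use of the shift term in $\mathcal E$, so it applies to the Gibbs sampler.

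If $\alpha I_1<1$, then (A.4) gives $v\le0$, and by (A.3) the replacement costs at most $C\Delta$ in height. Together with Theorem 2, this proves (b).

If $\alpha I_1>1$, strict convexity gives $I_2<I_1$, so $\kappa>0$. By (A.3), (A.4), and (A.14), the cost in height is at most

$$n\big[(J-|\delta|)I_1-\ell-\{(J-|\delta|)I_2-\ell\}^+\big]^++o(nJ)\le\kappa nJ+o(nJ).$$

Hence $\log\tau_G\le\kappa nJ+o(nJ)$.

*Lower bound.* Every alignment determines an assignment, consisting of the $k$ windows that overlap their sites. By Lemma 2(b), the alignments with a given assignment $\sigma$ have total weight

$$w(\sigma)\le\exp[k\{I(\hat P)-\ell\}+o(nJ)].$$

We may replace $\hat P$ by $\bar P$ in this bound, because Lemma 2(d) gives

$$k\{I(\hat P)-I(\bar P)\}=kD(\hat P\|\bar P)+k\langle\hat P-\bar P,\bar P\rangle\le C\Delta+C\sqrt{nJ\Delta}=o(nJ).$$

Let $\delta$ be the commonest offset, let $k_\delta$ be its count, and call $d=(2k_\delta-k)^+$ its *lead*. After we remove $d$ windows at that offset, no offset holds more than half of the rest. A probability vector with entries at most $1/2$ is a mixture of vectors with two entries equal to $1/2$. Convexity and (A.14) therefore give

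$$kI(\bar P)\le d(J-|\delta|)I_1+(k-d)JI_2+o(nJ).$$

It follows that

$$\log w(\sigma)\le n(JI_1-\ell)-(n-d)\kappa J-d|\delta|I_1+o(nJ). \tag{A.15}$$

By Lemmas 1(a) and 2(e), both $\log w(Z^0)$ and $\log w(Z^1)$ are at least $n(JI_1-\ell)-o(nJ)$. There are only $(2J)^n=e^{o(nJ)}$ assignments. So (A.15) proves the claim about $\pi$ in part (a).

A single update changes $2k_\delta-k$ by at most 2. A chain started at $Z^0$ or $Z^1$ therefore keeps a strict majority of its overlapping windows at the initial offset until it visits an alignment with $d\le2$. By (A.10) and (A.15), the probability of such a visit at any given step is at most $\exp\{-\kappa nJ+o(nJ)\}$. With probability $1-o(1)$, the two chains stay in disjoint sets for $\exp\{\kappa nJ-o(nJ)\}$ iterations. This proves (a). ∎

*Comment.* The lower bounds use specially chosen starts. They do not show that a randomly started chain needs as long to find the motif. That question remains open, as does the sharp value of $\log\tau_{GM}$ when $n$ is of order $\sqrt J$ or larger.

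## REFERENCES

Achlioptas, D., and Coja-Oghlan, A. (2008), "Algorithmic Barriers From Phase Transitions," in *Proceedings of the 49th IEEE Symposium on Foundations of Computer Science*, 793–802.

Clarke, B. S., and Barron, A. R. (1990), "Information-Theoretic Asymptotics of Bayes Methods," *IEEE Transactions on Information Theory*, 36, 453–471.

Derrida, B. (1981), "Random-Energy Model: An Exactly Solvable Model of Disordered Systems," *Physical Review B*, 24, 2613–2626.

Efron, B., and Stein, C. (1981), "The Jackknife Estimate of Variance," *The Annals of Statistics*, 9, 586–596.

Gaitonde, J., and Mossel, E. (2024), "Comparison Theorems for the Mixing Times of Systematic and Random Scan Dynamics," arXiv:2410.11136.

Jerrum, M. (1992), "Large Cliques Elude the Metropolis Process," *Random Structures and Algorithms*, 3, 347–359.

Keich, U., and Pevzner, P. A. (2002), "Subtle Motifs: Defining the Limits of Motif Finding Algorithms," *Bioinformatics*, 18, 1382–1390.

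Lawrence, C. E., Altschul, S. F., Boguski, M. S., Liu, J. S., Neuwald, A. F., and Wootton, J. C. (1993), "Detecting Subtle Sequence Signals: A Gibbs Sampling Strategy for Multiple Alignment," *Science*, 262, 208–214.

Liu, J. S. (1994), "The Collapsed Gibbs Sampler in Bayesian Computations With Applications to a Gene Regulation Problem," *Journal of the American Statistical Association*, 89, 958–966.

Liu, J. S., Neuwald, A. F., and Lawrence, C. E. (1995), "Bayesian Models for Multiple Local Sequence Alignment and Gibbs Sampling Strategies," *Journal of the American Statistical Association*, 90, 1156–1170.

Mak, X., and Hobert, J. P. (2026), "Extensions of the Solidarity Principle of the Spectral Gap for Gibbs Samplers to Their Blocked and Collapsed Variants," arXiv:2601.06745.

Woodard, D. B., and Rosenthal, J. S. (2013), "Convergence Rate of Markov Chain Methods for Genomic Motif Discovery," *The Annals of Statistics*, 41, 91–124.
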